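# A Short Proof of the Bounds for Reduced Precision Checking

Claude

*Autonomous unpublished manuscript*

**Abstract**

*This paper gives a short proof of the bounds of Zhang, Nathan, and Sorin for reduced precision checking (RPC). An error-free floating point unit and its checker produce an integer difference in [-1,1] for addition and subtraction, and in [-1,3] for multiplication, division, and square root. The setting is that of the original analysis: normal numbers, rounding to nearest, no overflow or underflow, and any checker width. We reduce all five operations to one estimate for a sum and one for a product, without splitting into cases according to the exponents of the results.*

## 1 Introduction

This paper concerns the comparison thresholds used in reduced precision checking. RPC pairs a floating point unit (FPU), which has 23 fraction bits, with a checker that keeps only *k* of them. The two can disagree even when both work correctly, so a designer needs to know how much disagreement to accept.

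Zhang, Nathan, and Sorin [1] gave thresholds for all five common operations, building on earlier work for adders [2] and multipliers [3]. Theirs is the only derivation of these thresholds that we know, and it has three sources of length. First, each type of check is split into three cases according to the exponents of the rounded results. Second, unequal exponents call for bit-level arguments, which fill two appendices. Third, the direct estimate for multiplication allows a difference of 4, and a third appendix examines eight combinations of carries and roundings to exclude it.

Our proof avoids these steps as follows.

- We measure distances with the spacing of checker numbers at the checker's *unrounded* result. Spacing never shrinks as numbers grow, so we never compare the exponents of the two rounded results.
- We absorb the FPU's rounding error into the allowance already made for truncation. Forward and reverse checks then share one argument.
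- We obtain the constant 3 directly from $(x-1)(y-1)\ge 0$ for mantissas $x$ and $y$.

The proof occupies Sections 4–7 and uses no result of [1]. The appendices are supplements and are not needed for it.

## 2 Background and Notation

### 2.1 Floating Point Format

Fix $1\le k\le 23$, and put

$$u=2^{-k},\qquad \epsilon=2^{-24},\qquad \rho=1+\epsilon .$$

For real $t>0$, let $P(t)$ be the largest power of two not exceeding $t$. Thus $P$ is nondecreasing and $P(t)\le t<2P(t)$.

Between $P(t)$ and $2P(t)$, the **full-precision numbers** are the multiples of $2\epsilon P(t)$, and the **checker numbers** are the multiples of $uP(t)$. Because $u\ge 2\epsilon$, every checker number is a full-precision number.

We place no limit on the exponent in these definitions. By "no overflow or underflow" we mean that each hardware result is normal and agrees with the result of rounding in this unlimited range.

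### 2.2 RPC Notation

The FPU has operands $A$ and $B$ and rounded result $C$. For a positive full-precision number $X$, let $X^H$ be its truncation to $k$ fraction bits, and let $X^+$ be the next checker number:

$$X^H\le X<X^+=X^H+uP(X^H).$$

Let $N(x)$ be the integer formed by the exponent and fraction bits of a positive checker number. For $x=2^e(1+fu)$ with $0\le f<2^k$, it is $N(x)=(e+127)2^k+f$. Stepping to the next checker number increases $N$ by exactly 1, including when the exponent changes.

## 3 RPC and Its Bounds

Every check in [1] selects two inputs $X,Y$, a reference value $Z$, and an operation $\circ\in\{+,\times\}$. The checker rounds $X^H\circ Y^H$ to a checker number $Z'$, and the comparison logic computes

$$\mathit{Diff}=N(Z^H)-N(Z').$$

So *Diff* is the signed number of steps from $Z'$ up to $Z^H$. It ignores sign bits, and from here on $A$, $B$, and $C$ denote magnitudes. Table 1 lists the checks.

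| FPU rounds | Check | $X\circ Y$ | $Z$ |
|---|---|---|---|
| $A\times B$ | forward | $A\times B$ | $C$ |
| $A\div B$ | reverse | $C\times B$ | $A$ |
| $\sqrt B$ | reverse | $C\times C$ | $B$ |
| $A+B$ | forward | $A+B$ | $C$ |
| $A-B$, with $A>B$ | reverse | $C+B$ | $A$ |

Table 1. The checks, in terms of magnitudes

The fourth row represents same-sign addition and different-sign subtraction. The fifth represents different-sign addition and same-sign subtraction. In those checks the checker reconstructs the operand of larger magnitude, which we have named $A$. In every row, the ordinary sign rules give the checker's output the sign of the reference value, so the separate comparison of sign bits succeeds.

**Theorem (the bounds of [1]).** *Let $1\le k\le23$. Suppose that the operands and results are normal numbers, that the FPU and the checker round correctly to nearest (with any rule for ties), and that neither overflows or underflows. Then Diff lies in $[-1,1]$ for addition and subtraction, and in $[-1,3]$ for multiplication, division, and square root.*

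## 4 Axioms

As in [1], we use the word "axiom" for a basic consequence of the format. We need four, and we prove each one.

**Axiom 1:** If the FPU rounds $s>0$ to $C$, then $|C-s|\le\epsilon P(s)$. Hence $C\le\rho s$ and $s\le\rho C$.

*Proof.* The error is at most half the spacing $2\epsilon P(s)$, and both $s$ and $C$ are at least $P(s)$. ∎

**Axiom 2:** Every positive full-precision number $X$ satisfies $\rho X<X+2\epsilon P(X)\le X^+$.

*Proof.* The first inequality follows from $X<2P(X)$. The middle term is the smallest full-precision number above $X$, and $X^+$ is a full-precision number above $X$. ∎

The other two axioms bound *Diff*. For a given check, put

$$t=X^H\circ Y^H,\qquad w=\frac{(X^+\circ Y^+)-t}{uP(t)} .$$

Here $t$ is the checker's unrounded result. We call $w$ the **width** of the check. It is the uncertainty caused by truncating the inputs, measured in checker steps at $t$.

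**Axiom 3:** If $Z\le(\rho X)\circ(\rho Y)$, then $\mathit{Diff}<w+\tfrac12$.

*Proof.* Since $w>0$, we may assume $\mathit{Diff}\ge0$. Let $g=uP(t)$. Rounding to nearest gives $Z'\ge t-g/2$ and $Z'\ge P(t)$. By the latter inequality, each step from $Z'$ up to $Z^H$ has length at least $g$. Therefore

$$t+\left(\mathit{Diff}-\tfrac12\right)g\;\le\;Z^H\;\le\;Z\;<\;X^+\circ Y^+\;=\;t+wg,$$

where the strict inequality follows from the hypothesis and Axiom 2. ∎

**Axiom 4:** If $X\circ Y<Z+3\epsilon P(Z)$, then $\mathit{Diff}\ge-1$. In particular, this holds if $X\circ Y\le\rho Z$.

*Proof.* By Axiom 2 and $\epsilon\le u/2$,

$$t\;\le\;X\circ Y\;<\;Z^++\epsilon P(Z)\;\le\;Z^++\tfrac12uP(Z^+).$$

The last expression is the midpoint between $Z^+$ and the checker number after it. Hence $Z'\le Z^+$, and $Z^+$ is one step above $Z^H$. The second statement follows because $\rho Z<Z+2\epsilon P(Z)$. ∎

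## 5 RPC for Multiplication

We first bound the width, for any inputs $X$ and $Y$.

*A check that multiplies has width $w\le3$.*

*Proof.* Write $x=X^H$ and $y=Y^H$, so that $t=xy$. Scaling either input by a power of two leaves $w$ unchanged, so assume $1\le x,y<2$. Then

$$w=\frac{(x+u)(y+u)-xy}{uP(t)}=\frac{x+y+u}{P(t)} .$$

Because $(x-1)(y-1)\ge0$ and $P(t)\ge1$,

$$x+y\;\le\;1+t\;<\;1+2P(t)\;\le\;3P(t).$$

Both $x+y$ and $3P(t)$ are multiples of $u$, so $x+y+u\le3P(t)$. ∎

When the FPU multiplies, Axiom 1 gives

$$C\le(\rho A)B\qquad\text{and}\qquad AB\le\rho C .$$

Axioms 3 and 4 therefore give $-1\le\mathit{Diff}<3.5$.

> **Summary:** Since *Diff* is an integer, it lies in [-1,3] for multiplication.

## 6 RPC for Division and Square Root

Both checks multiply, so $w\le3$ by Section 5. It remains to verify the hypotheses of Axioms 3 and 4.

### 6.1 Division

Apply Axiom 1 to $s=A/B$ and multiply by $B$. This gives

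$$A\le(\rho C)B\qquad\text{and}\qquad CB\le\rho A,$$

so both axioms apply.

### 6.2 Square Root

Let $s=\sqrt B$. Axiom 1 gives $B\le(\rho C)^2$, so Axiom 3 applies.

For Axiom 4, put $p=P(B)$. Then $s<\sqrt{2p}$. Also $P(s)\le\sqrt p$, because $P(s)^2$ is a power of two not exceeding $B$. Axiom 1 now gives the required inequality:

$$C^2\;\le\;(s+\epsilon\sqrt p)^2\;<\;B+(2\sqrt2+\epsilon)\,\epsilon p\;<\;B+3\epsilon p .$$

> **Summary:** *Diff* lies in [-1,3] for division and square root.

## 7 RPC for Addition/Subtraction

Again one bound on the width serves both forward and reverse checking.

*A check that adds has width $w\le3/2$.*

*Proof.* With $x=X^H$, $y=Y^H$, and $t=x+y$, we have

$$w=\frac{P(x)}{P(t)}+\frac{P(y)}{P(t)} .$$

Each term is a power of two that is at most 1. They cannot both equal 1, because $P(x)+P(y)\le t<2P(t)$. ∎

When the FPU adds magnitudes, Axiom 1 with $s=A+B$ gives

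$$C\le\rho A+\rho B\qquad\text{and}\qquad A+B\le\rho C .$$

When it subtracts magnitudes, Axiom 1 with $s=A-B$ gives

$$A\le\rho C+B\qquad\text{and}\qquad C+B\le\rho(A-B)+B\le\rho A .$$

For both checks, Axioms 3 and 4 yield $-1\le\mathit{Diff}<2$.

> **Summary:** *Diff* lies in [-1,1] for addition and subtraction. This completes the proof of the theorem.

## 8 Related Work

The closest work is that of Zhang, Nathan, and Sorin [1], to whom the theorem and reverse checking are due. The observation behind the constant $3/2$ in Section 7, that two summands cannot both have the exponent of their sum, also appears in their Section 7.1. As reported in [1], the earlier ranges were [-2,1] for addition [2] and [-7,7] for multiplication [3].

Our argument also settles two points that [1] passes over. Its case analysis assumes that the checker's result never exceeds the reference value in magnitude. However, the checker can round up, even to a larger exponent (Appendix B). It also treats square root as identical to division, although the FPU's rounding error then enters through both factors. Axiom 4 and Section 6.2 show that the bounds survive both effects.

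The general tools we use are standard. Goldberg [4] describes the ordering of floating point numbers by their bit patterns. Axiom 1 is the usual rounding model [5], and $P$ is the "unit in the first place" of Rump, Ogita, and Oishi [6]. Bounding a result by evaluating at the endpoints of the input ranges is the basic step of interval arithmetic [7].

Later checker designs include a truncated multiplier [8] and a reduced-precision shadow FPU [9]. We do not analyze those designs.

## 9 Conclusions

For normal numbers rounded to nearest, without overflow or underflow, every check in Table 1 satisfies $-1\le\mathit{Diff}<w+\tfrac12$. The width $w$ is at most $3/2$ when the checker adds and at most $3$ when it multiplies. These two estimates account for the RPC thresholds of all five operations and explain why they do not depend on $k$.

## Appendix A: Zeros and the Ends of the Exponent Range

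The analysis in [1] gives every number an implicit leading 1, as our theorem does, and the design suppresses checking when the FPU overflows, underflows, divides by zero, or performs an invalid operation. The bounds on *Diff* extend to three further situations. We assume that the FPU has none of these exceptions, that its operands and result are normal or zero, and that the checker follows the IEEE rules for infinity and gradual underflow. A checker that flushes to zero is not covered.

**Zeros.** If an operand or the result is zero, the FPU's operation is exact. Thus $Z=X\circ Y$, and at least one of $X,Y$ is zero. With $0^H=0$, we get $t=Z^H$ and $\mathit{Diff}=0$.

**Checker overflow.** With unlimited exponents, we proved $Z'\le Z^+\le2^{128}$. Overflow therefore means that this result is exactly $2^{128}$. The checker returns infinity, whose bit pattern is $N(2^{128})$, so *Diff* is unchanged.

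**Checker underflow.** If $0<t<2^{-126}$, then $Z'\le2^{-126}\le Z^H$, so $\mathit{Diff}\ge0$. Denormal bit patterns are consecutive as well. Every step has length at least $g=u\,2^{-126}$, and $Z'\ge t-g/2$. The chain of inequalities in Axiom 3 gives $(\mathit{Diff}-\tfrac12)g<wuP(t)\le wg$, so the upper bound is the same.

## Appendix B: The Endpoints Occur

The following examples have $k=7$. They show that neither interval in the theorem can be narrowed. In the first and third, the checker's result $Z'$ has a larger exponent than the FPU's result $Z$.

| FPU rounds | $Z^H$ | $Z'$ | *Diff* |
|---|---|---|---|
| $(2-2^{-7})+3\cdot2^{-9}$ | $255/128$ | $2$ | $-1$ |
| $(1+3\cdot2^{-9})+2^{-9}$ | $129/128$ | $1$ | $1$ |
| $A\times A$, with $A=181/128$ | $255/128$ | $2$ | $-1$ |
| $A\times A$, with $A=180/128-2^{-14}$ | $253/128$ | $250/128$ | $3$ |
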